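\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\G}{\bar G}
\newcommand{\pb}{\bar p}
\newcommand{\eps}{\varepsilon}

\title{Second Opinions:\\ Prior-Free Disclosure to Competing Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consumer can disclose hard information to competing firms that personalize prices. Which rule should she follow if it cannot depend on the distribution of tastes? I study covered markets in which tastes have a positive continuous density on a cube, known to the firms, and I measure her expected loss relative to marginal-cost pricing. Under the \emph{second-opinion rule} she requests two quotes, telling her favorite firm only that it is her favorite and telling the runner-up everything. In every pricing equilibrium, her loss is less than twice the minimum over all information structures. No prior-free rule guarantees a smaller factor. With three or more firms, no prior-free rule that always lets all of them quote guarantees any finite factor. The rule is an equilibrium strategy when she has rich evidence and chooses whom to ask. If tastes are symmetric and log-concave, track / do-not-track suffices even when all firms quote: some equilibrium has a loss of at most $1+1/e$ times the minimum, and yields more consumer surplus than both the simple-evidence and the rich-evidence equilibrium of Ali, Lewis, and Vasserman. I also disprove their two conjectures on consumer-optimal pure-strategy equilibria.
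\end{abstract}

\section{Introduction}

Privacy regulation increasingly lets consumers decide which firms see their data. \citet{ALV}, henceforth ALV, show that this right can lower prices. A consumer who proves to a firm that she prefers its rival obtains a discount, and the rival must then price against that discount. In symmetric log-concave markets, ALV construct equilibria in which every consumer pays less than under uniform pricing.\footnote{References to ALV's propositions and conjectures follow the version of August 15, 2020, arXiv:1912.04774.}

Two questions remain. The first is how much consumer control can achieve. ALV conjecture that their constructions are the best ones with deterministic prices, and they regard bounds on equilibria with random prices as out of reach. The second is how consumers would know what to do. In ALV's equilibria, a consumer compares the strength of her preference with cutoffs computed from the distribution of tastes. The optimal segmentations of the information-design literature depend on that distribution even more finely. But a browser default, a shopping agent, or a statute has to work across many markets whose demand its author does not know.

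I therefore ask: \emph{how close can a single disclosure rule, used in every market, come to the best information structure for each market?} This paper finds the exact worst-case answer for covered markets, and a rule that attains it.

\paragraph{A Preview:} There are $n\geq2$ differentiated firms. They know the distribution of the consumer's values, which may be asymmetric and correlated. The consumer's \emph{loss} is the amount by which her expected payoff falls short of her payoff at marginal-cost prices. It is the sum of markups and misallocation.

Under the \emph{second-opinion rule}, the consumer asks only her two best firms for quotes. Her favorite learns only that it is her favorite. The runner-up learns her type. Proposition~\ref{p:upper} shows that a pricing equilibrium exists, and that in every pricing equilibrium the loss is less than twice the minimum over all information structures. Proposition~\ref{p:lower} shows that no rule guarantees less than a factor of two, even if it uses arbitrary correlated private signals and is judged by its best equilibrium. It also shows that when $n\geq3$, a rule that always asks every firm has no finite guarantee.

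The rule works through price dispersion. The runner-up undercuts the favorite by just enough to attract each consumer it can reach, and the favorite responds by randomizing. Consumers with strong preferences receive these random discounts, because the favorite cannot tell them from consumers it may lose.

The consumer need not commit to the rule. It is an equilibrium strategy if she has ALV's rich evidence and, when $n\geq3$, can choose whom to ask (Proposition~\ref{p:rich}). Under ALV's assumptions of symmetry and log-concavity, neither ability is needed. For every $n$, it is an equilibrium of their track / do-not-track game for the consumer to be tracked by her runner-up alone (Proposition~\ref{p:simple}). The loss is then at most $1+1/e\approx1.37$ times the minimum, and is strictly below the loss in both of ALV's constructions. Separately, Observation~\ref{o:conj} shows that both of their conjectures fail for uniformly distributed tastes.

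\paragraph{Implications:} In a covered market, a useful default can be written without estimating demand, since the consumer only needs to rank the firms. Under symmetry and log-concavity, a firm-by-firm tracking switch can do more for average consumer surplus than ALV's infinite partition of the type space. And with three or more firms, a guarantee for all distributions requires some control over who may make an offer. Two nearly identical rivals bid each other down to cost, which leaves the favorite in the position of a monopolist facing a fixed outside option.

\paragraph{Relationship to Literature:} The disclosure game is ALV's, as is the idea of revealing one's type to a rival while concealing it from one's favorite. In their simple-evidence equilibrium only consumers with strong preferences do so. The others reveal to all firms and face the prices of \citet{TV}. Extending concealment to all consumers removes the cutoff, and it is what makes prices random.

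My benchmark is the consumer-optimal information structure of \citet{Li} and \citet{BBM25}, who build on \citet{BBM15}; see also \citet{EGKL}. \citet{AKZ} show that, with one receiver and arbitrary closed sets as evidence, disclosure equilibria approximate information-design payoffs. All of these constructions depend on the prior. Worst-case ratios are a familiar criterion in mechanism design \citep{HR,BHM}. In market segmentation, \citet{ABMT} bound the regret of a designer who does not know a monopolist's valuation.

Given the rule, the pricing game is a first-price auction in which one bidder's value is commonly known. The form of its mixed equilibrium goes back to \citet{Vickrey}; see also \citet{MP}. Related forms of price dispersion appear in \citet{Nar} and \citet{BLV}. The contribution here lies in the welfare guarantee, its optimality among all rules, and the consumer's willingness to follow the rule.

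\paragraph{Outline:} Section~\ref{s:ex} gives two examples. Section~\ref{s:free} finds the optimal guarantee. Section~\ref{s:eq} turns to the consumer's incentives, and Section~\ref{s:end} concludes. Proofs are in the Appendix.

\section{Two Examples}\label{s:ex}

Both examples use ALV's uniform Hotelling market. Two firms with zero costs are located at $-1$ and $1$. The consumer's location $\ell$ is uniform on $[-1,1]$, and her value for a product is $V\geq4$ minus her distance from its seller. She is thus willing to pay a premium of $x=2|\ell|$ for her favorite, and $x$ is uniform on $[0,2]$.

\subsection{Asking for a Second Opinion}

Suppose every consumer reveals her location to the distant firm only. The favorite cannot use a single price $p$. If it did, the rival would just undercut it for each consumer with $x<p$, and a tiny price cut would win all of them back.

\begin{observation}\label{o:unif}
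There is an equilibrium in which the consumer reveals her location only to the distant firm. That firm quotes $1/(2-x)-x$ if $x<1$, and $0$ otherwise. The favorite draws a price $A\in[\frac12,1)$ with
\[
\Pr(A\geq p)=\frac{1}{2(1-p)}\exp\Big(2-\frac1{1-p}\Big).
\]
The consumer's loss is $\frac12+\frac14\int_0^\infty\frac{e^{-w}}{1+w}\,dw\approx0.649$.
\end{observation}

This is a special case of Proposition~\ref{p:simple}. At a price $p\in[\frac12,1]$, the favorite keeps a share $1/(2p)$ of its own customers, so it is willing to randomize. The table compares this outcome with the alternatives.

\begin{center}
\begin{tabular}{lc}
\toprule
Regime & Loss\\
\midrule
Uniform pricing & $2$\\
Full revelation & $1$\\
ALV's equilibrium with simple evidence & $3/4$\\
ALV's equilibrium with rich evidence & $2/3$\\
Second opinion, with simple evidence & $\approx0.649$\\
Consumer-optimal information structure & $1/2$\\
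\bottomrule
\end{tabular}
\end{center}

\subsection{Concealment by Central Types}

ALV conjecture that their simple-evidence equilibrium is consumer-optimal among equilibria with deterministic prices. They conjecture the same of their rich-evidence equilibrium whenever the greedy segmentation is optimal, as it is for the uniform distribution (their Proposition~4). Observation~\ref{o:unif} does not address these conjectures because its prices are random. The next observation refutes both.

\begin{observation}\label{o:conj}
With either simple or rich evidence, the uniform Hotelling market has a pure-strategy equilibrium with a loss of $23/36<2/3$.
\end{observation}

In this equilibrium, consumers with $x\leq1/12$ conceal their location from both firms. They are so sensitive to price that their presence lowers the non-disclosure price from $1$ to $3/4$. The loss is slightly below that of Observation~\ref{o:unif}, but the cutoffs are tuned to the distribution. The rest of the paper concerns rules that need no tuning.

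\section{Disclosure without Knowledge of Demand}\label{s:free}

\subsection{Environment}

\paragraph{Markets.} There are $n\geq2$ firms with zero costs, and prices are nonnegative. The consumer has unit demand and an outside option of $0$. Her type $t\in T=[\underline t,\overline t]^n$ lists her values for the products. Let $\Delta=\overline t-\underline t>0$. I assume $\underline t\geq\Delta$, which is the sense in which markets are \emph{covered}. A \emph{market} is a distribution $\mu$ with a strictly positive and continuous density $f$ on $T$.\footnote{For $n=2$, the statements and proofs also apply to ALV's Hotelling model with $V\geq4$. There $T$ is a line segment and $f$ is the density of the consumer's location.}

Call the firms with the highest and second-highest values the \emph{favorite} and the \emph{runner-up}, and call the difference between these values the \emph{gap} $x$. Ties have probability zero and may be resolved in any way. Let $x_i(t)=t_i-\max_{j\neq i}t_j$ and $T_i=\{t:x_i(t)\geq0\}$. The \emph{effective price} of firm $k$ is $p_k+\max_jt_j-t_k$, which is what the consumer loses if she buys from $k$.

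\paragraph{Rules.} A \emph{rule} is a Markov kernel from $T$ to profiles of private signals, one for each firm. Each signal space is standard Borel and contains an element $\varnothing$, meaning that the firm is not invited to quote. Invited firms see their signals and set prices simultaneously, possibly at random. The consumer then takes a best offer or her outside option. A \emph{pricing equilibrium} is a Bayes--Nash equilibrium among the firms, together with a way for the consumer to break ties. Firms know both the rule and the market. A rule is \emph{prior-free} in that the same kernel is used in all markets.

\paragraph{The Benchmark.} If $u$ is the consumer's realized payoff, her \emph{loss} is $L=E[\max_jt_j-u]$. This equals total profit plus \emph{misallocation}, the expected value forgone by not buying from the favorite. Define
\[
Q_i(p)=\mu(x_i\geq p),\qquad \pi_i=\max_{p\geq0}pQ_i(p),\qquad L^*=\sum_{i=1}^n\pi_i .
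\]

\begin{lemma}\label{l:bench}
Every pricing equilibrium of every rule has $L\geq L^*$.
\end{lemma}

Conversely, \citet[Proposition~1]{Li} constructs for each market an information structure with an efficient equilibrium in which firm $i$ earns $\pi_i$; see also \citet{BBM25}. So $L^*$ is the least loss available to a designer who knows the market, can commit, and selects the equilibrium. Lemma~\ref{l:bench} is their lower bound, extended to rules that exclude firms.

\subsection{A Guarantee for the Second-Opinion Rule}

The \textbf{second-opinion rule} sends the message $T_i$ to the favorite $i$, sends $\{t\}$ to the runner-up, and invites no other firm.

\begin{proposition}\label{p:upper}
In every market, the second-opinion rule has a pricing equilibrium, and each of its pricing equilibria satisfies $L<2L^*$.
\end{proposition}

One equilibrium is explicit. Fix the favorite $i$ and drop its subscript. The function $Q$ is continuous and strictly decreasing on $[0,\Delta]$, with $Q(\Delta)=0$. Let $\pb\in(0,\Delta)$ be the lowest maximizer of $pQ(p)$, and put
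\begin{equation}\label{e:beta}
\beta(x)=\begin{cases}\pi/Q(x)&\text{if }0\leq x\leq\pb,\\ x&\text{if }x\geq\pb,\end{cases}
\qquad r=\beta(0).
\end{equation}
Then $\beta$ is continuous and strictly increasing, and $\beta(x)>x$ for $x<\pb$. The runner-up offers the effective price $\beta(x)$. The favorite wins ties and draws a price $A\in[r,\pb]$ according to
\begin{equation}\label{e:G}
\G(p)\equiv\Pr(A\geq p)=\exp\Big(-\int_r^p\frac{dz}{z-\beta^{-1}(z)}\Big),\qquad r\leq p\leq\pb .
\end{equation}
Any remaining mass is placed at $\pb$. I call this the \emph{canonical equilibrium}.

The bound does not rely on these formulas. In any equilibrium, the favorite's highest price attracts only consumers whom the runner-up cannot reach, which holds its profit from its own customers to $\pi$. The rest of the loss comes from sales by the runner-up. That part is less than $\pi$, since otherwise the favorite would gain by undercutting all of the runner-up's offers.

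\subsection{No Rule Has a Better Guarantee}

Say that a rule \emph{can attain} the factor $\rho$ if every market has some pricing equilibrium with $L\leq\rho L^*$. This is weaker than the guarantee of Proposition~\ref{p:upper}, which covers all equilibria.

\begin{proposition}\label{p:lower}
\textup{(a)} For every $n\geq2$, no rule can attain a factor $\rho<2$.

\textup{(b)} For every $n\geq3$, no rule that always invites all firms can attain a finite factor.
\end{proposition}

The second-opinion rule is therefore minimax optimal. The proof considers markets in which gaps take many different orders of magnitude. If the favorite could tell these apart, it would collect a separate profit from each, and the loss would be a large multiple of $L^*$. So under any rule with a finite factor, consumers with very small gaps can be mistaken for a small group with large gaps. The favorite is reluctant to give up its profit on that group, which puts a floor under its price. The runner-up then earns about $L^*$ by pricing just below the floor, on top of the favorite's $L^*$. For part (b), a near copy of the runner-up removes the favorite's reason to offer discounts at all.

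\section{Second Opinions without Commitment}\label{s:eq}

I now let the consumer choose her messages, as in ALV. She observes $t$ and privately sends each firm a set containing $t$. With \textbf{simple} evidence this set is $T$ or $\{t\}$. With \textbf{rich} evidence it is any closed convex subset of $T$ that contains $t$. The solution concept is Perfect Bayesian Equilibrium. A firm holds beliefs about the type and about the messages sent to its rivals. These follow Bayes' rule on the equilibrium path and respect the evidence everywhere.

\subsection{Rich Evidence}

\begin{proposition}\label{p:rich}
Suppose evidence is rich and, if $n\geq3$, that the consumer may decline to invite a firm. Then every market has an equilibrium in which the consumer follows the second-opinion rule and prices are canonical.
\end{proposition}

For $n=2$ this is an equilibrium of ALV's game with no modification. By Proposition~\ref{p:lower}(b), the added option for $n\geq3$ is needed if one disclosure strategy is to have a finite guarantee across all markets.

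The consumer gains nothing from revealing more to her favorite. That firm infers that she holds the runner-up's offer and merely matches it, so she would only forfeit her chance of a random discount.

\subsection{Simple Evidence}

Now return to ALV's track / do-not-track game, in which evidence is simple and every firm quotes. Call $f$ \emph{symmetric} if it is invariant to permutations of the firms. In that case $Q$, $\pb$, $\beta$, and $\G$ are common to all firms.

In both of ALV's constructions, the consumer buys from her favorite. With simple evidence (their Propositions~6 and~9), she pays $\min\{x,\pb\}$. With rich evidence (their Propositions~7 and~10), she pays $p_s$ when $p_s<x\leq p_{s-1}$, where $p_0=\Delta$ and $p_s$ is the lowest maximizer of $p(Q(p)-Q(p_{s-1}))$. Denote the resulting losses by $L^{\rm simple}$ and $L^{\rm rich}$. Since $p_1=\pb$, we have $L^{\rm rich}\leq L^{\rm simple}$.

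\begin{proposition}\label{p:simple}
Suppose $f$ is symmetric and log-concave, evidence is simple, and all $n\geq2$ firms quote. There is an equilibrium in which the consumer sends $\{t\}$ to her runner-up and $T$ to every other firm, and trade occurs as in the canonical equilibrium. In this equilibrium:
\begin{enumerate}
\item[\textup{(a)}] $L\leq(1+1/e)L^*$, whereas $L^{\rm simple}\geq\frac32L^*$;
\item[\textup{(b)}] $L<L^{\rm rich}$;
\item[\textup{(c)}] every type is strictly better off than in ALV's benchmark, the symmetric uniform-price equilibrium in which all consumers buy.
\end{enumerate}
\end{proposition}

Two new deviations must be ruled out. The consumer could hide from the runner-up in order to receive its anonymous price, and an uninformed firm could cut its price to attract consumers who rank it third or lower. Symmetry and log-concavity make both unprofitable. Parts (a) and (b) concern expected surplus: consumers who are nearly indifferent pay more here than in ALV's equilibria, while those with strong preferences pay less.

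\section{Conclusion}\label{s:end}

In covered markets, not knowing demand costs the consumer a factor of two in the worst case. She can hold the cost to that level by requesting two quotes and sharing her data only with the second-best firm. Under symmetry and log-concavity, a track / do-not-track choice supports the same outcome, with a factor of at most $1+1/e$.

These results have limits. The guarantee covers all pricing equilibria once consumers follow the rule, but the disclosure game still has other equilibria, including full revelation. I have not identified the consumer-optimal equilibrium of a given market, and Observation~\ref{o:conj} shows that it need not be the second-opinion outcome. I also assume that evidence reveals tastes exactly and that the runner-up is better than the outside option. Finally, I do not know whether simple evidence alone supports a constant factor in every duopoly.

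\appendix
\section{Appendix}

\begin{proof}[Proof of Observation~\ref{o:conj}]
Types with $x\leq\frac1{12}$ conceal from both firms. Types with $\frac1{12}<x<\frac34$ reveal to both. Types with $x\geq\frac34$ reveal only to the distant firm.

Let $z\in[-2,2]$ be the consumer's value for a given firm minus her value for its rival. Put $b(z)=z+\frac34$ if $|z|\leq\frac1{12}$, and $b(z)=\max\{z,0\}$ otherwise. After the concealing message, the firm quotes $\frac34$. After any other message, it believes that the type maximizes $b$ over that message and that the rival received this type's equilibrium message. It then quotes this maximum, which exists because $b$ is upper semicontinuous. Ties go to the nearer firm, except that a type with $x\leq\frac1{12}$ who conceals from exactly one firm favors the other.

Each quote $b(z)$ matches the rival's anticipated offer when this is possible at a nonnegative price, so it is optimal. For the concealing message, scale mass so that $z$ has density one. Demand at a price $p$ is then
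\[
\tfrac{17}{12}\ \text{ on }[0,\tfrac23],\qquad
\tfrac{25}{12}-p\ \text{ on }[\tfrac23,\tfrac34],\qquad
\tfrac{17}{6}-2p\ \text{ on }[\tfrac34,\tfrac56],\qquad
2-p\ \text{ on }[\tfrac56,2].
\]
Profit increases up to $p=\frac34$, where it equals $1$. It decreases on $[\frac34,\frac56]$, and afterwards equals $p(2-p)\leq1$. So $\frac34$ is optimal.

A type with $x\leq\frac1{12}$ loses $\frac34$, and any other type loses $\min\{x,\frac34\}$. No message to either firm gives her a lower effective price. Finally, $L=\frac34\cdot\frac23+\int_{1/12}^{3/4}\frac x2\,dx=\frac{23}{36}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bench}]
By quoting $p$ whenever it is invited, firm $i$ sells to every type with $x_i>p$ who invites it. Each such type who does not invite it contributes more than $p$ to misallocation. Hence firm $i$'s equilibrium profit plus the misallocation on $T_i$ is at least $pQ_i(p)$. Maximize over $p$ and sum over $i$.
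\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Both invited firms know who the favorite is, so the game splits into one game for each favorite $i$. Fix $i$ and drop the subscript.

\smallskip\noindent\underline{Step 1}: \emph{The canonical strategies form an equilibrium.}
At a price $p\in[r,\pb]$, the favorite sells to the types with $\beta(x)\geq p$ and earns $pQ(\beta^{-1}(p))=\pi$. It earns $pQ(0)<\pi$ at $p<r$, and $pQ(p)\leq\pi$ at $p>\pb$. So \eqref{e:G} is optimal.

Now consider a firm that competes only with $A$ and whose value is $y\geq0$ below the favorite's. At an effective price $b\geq y$, it earns at most $(b-y)\G(b)$. Equality holds for $b<\pb$ however ties are broken, because $A$ has no atom there. For $b\in(r,\pb)$,
\begin{equation}\label{e:peak}
\frac{d}{db}\big[(b-y)\G(b)\big]=\G(b)\,\frac{y-\beta^{-1}(b)}{b-\beta^{-1}(b)} .
\end{equation}
Also $\G=1$ below $r$ and $\G=0$ above $\pb$. So if $y<\pb$, the function $(b-y)\G(b)$ increases up to $b=\beta(y)$ and is nonincreasing afterwards. If $y\geq\pb$, every price earns zero. In both cases $\beta(y)$ is a best reply, and $y=x$ gives the runner-up's. All these effective prices are at most $\Delta\leq\underline t$, so the outside option plays no role.

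\smallskip
For the remaining steps, fix an arbitrary pricing equilibrium. Let $A$ be the favorite's price and $\G(p)=\Pr(A\geq p)$. Let $B\geq x$ be the runner-up's effective price. Let $D(p)$ be the mass of types in $T_i$ who buy from the favorite when it quotes $p$, and let $\Pi=\sup_p pD(p)\geq\pi$. Almost surely $AD(A)=\Pi>0$, so the support of $A$ has a largest element $b\leq\overline t$. Statements about the runner-up below hold almost surely.

\smallskip\noindent\underline{Step 2}: \emph{$\Pi=\pi$ and $Q(b)>0$.}
If $x<b$, the runner-up earns a positive profit at an effective price slightly above $x$. It therefore chooses $B\leq b$.

Suppose $A$ has no atom at $b$. Then $B<b$ whenever $x<b$, so $\limsup_{p\uparrow b}D(p)\leq Q(b)$. Suppose instead that $A$ has an atom at $b$. When $x<b$ and $A=B=b$, the favorite cannot sell with positive probability, since the runner-up would then gain from a slight price cut. So $D(b)\leq Q(b)$.

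In both cases $\pi\leq\Pi\leq bQ(b)\leq\pi$. In particular $Q(b)>0$, so $b<\Delta\leq\underline t$ and the consumer always buys.

\smallskip\noindent\underline{Step 3}: \emph{A floor on the runner-up's offers.}
Let $m$ be the smallest maximizer of the upper semicontinuous function $p\G(p)$. Then $0<m\leq b$. I claim that $B\geq m$. This is clear if $x\geq b$. If $x<b$, an effective price $p$ earns the runner-up at most $(p-x)\G(p)$, and prices slightly below $p$ earn nearly this amount. So $B$ maximizes $(p-x)\G(p)$ over $p\geq x$. But for $x\leq p<m$,
\[
(p-x)\G(p)=p\G(p)-x\G(p)<m\G(m)-x\G(m),
\]
which proves the claim. Hence $D(p)=Q(0)$ for all $p<m$, and Step~2 gives $mQ(0)\leq\pi$.

\smallskip\noindent\underline{Step 4}: \emph{The loss.}
Sales by the favorite contribute $\Pi=\pi$ to the loss. Because $A$ is independent of $(t,B)$, sales by the runner-up contribute at most $B\G(B)$ conditional on $(t,B)$. This is at most $m\G(m)\leq m$, and it is zero when $x>b$. The loss on $T_i$ is therefore at most
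\[
\pi+m\big(Q(0)-Q(b)\big)<2\pi .
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Fix a rule that can attain a finite factor $\rho$. Multiplying $\mu$ by a constant scales both $L$ and $L^*$ and leaves equilibria unchanged, so I allow markets of any finite mass. The formula for $L^*$ is monotone and subadditive in the measure.

\smallskip\noindent\underline{Step 1}: \emph{The favorite learns little about the magnitude of the gap.}
Fix $\eps\in(0,\frac14]$. Put $\kappa=\frac{1+\eps}{1-\eps}$ and $a_j=\eps^j\Delta/4$ for $j\geq1$. Let $\nu_j$ be any probability measure with a continuous density under which firm~1 is the favorite, firm~2 is the runner-up, and $a_j<x<(1+\eps)a_j$. Call these the types of \emph{level} $j$. Let $\nu_0$ be the uniform distribution on $T$, and let $\mu_N=\sum_{j=1}^Na_j^{-1}\nu_j$. Summing a geometric series gives
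\begin{equation}\label{e:geom}
p\sum_{j\geq1:\ (1+\eps)a_j>p}a_j^{-1}\leq\kappa\qquad\text{for all }p>0 .
\end{equation}
Thus $L^*(\mu_N)\leq\kappa$. Also $L^*(\nu_0)\leq\Delta$.

Let $g_j$ be the density of firm~1's signal under $\nu_j$, taken with respect to a measure $\lambda$ that dominates these countably many laws. Put $H_N=\max_{1\leq j\leq N}g_j$. Consider a market $\mu\geq c\mu_N$ that is a finite nonnegative combination of the $\nu_j$. A quote of $a_j$ by firm~1 is accepted by all types of level $j$. Hence, in any equilibrium,
\begin{equation}\label{e:dens}
\text{firm 1's profit has $\lambda$-density at least $cH_N(s)$ at almost every $s\neq\varnothing$.}
\end{equation}
Almost every price that it uses after $s$ yields this much. When firm~1 is not invited, a type of level $j$ contributes at least $a_j$ to misallocation. Therefore
\begin{equation}\label{e:one}
\text{firm 1's profit}+\text{misallocation}\ \geq\ c\int H_N\,d\lambda\ \geq\ c .
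\end{equation}
Applying \eqref{e:one} to the market $\mu_N+\eta\nu_0$ and letting $\eta\to0$ yields\footnote{The logarithm of the integral in \eqref{e:leak} is the maximal leakage of \citet{IWK}.}
\begin{equation}\label{e:leak}
\int H_N\,d\lambda\leq\rho\kappa\qquad\text{for every }N .
\end{equation}

\smallskip\noindent\underline{Step 2}: \emph{Part (a).}
Choose the $\nu_j$, $j\geq1$, so that in addition $t_k<t_2-\Delta/4$ for all $k\geq3$. By \eqref{e:leak} and monotone convergence, there is an $N$ such that
\[
\int(g_l-H_N)^+d\lambda\leq\eps^2\qquad\text{for every }l\geq1 .
\]
Let $\tilde\mu=c\mu_N+(\eps c/\Delta)\nu_0$. Take $c\in(0,\Delta/4)$ so small that $\tilde\mu$ has mass at most $\eps^2$ and $\rho c(\kappa+2\eps)\leq\eps\Delta/4$. Then take $l$ so large that $2a_l\leq\eps c$. The market $\tilde\mu+\nu_l$ has $L^*\leq c(\kappa+2\eps)$. Fix an equilibrium of it with $L\leq\rho c(\kappa+2\eps)$.

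Let $\tilde g$ be the density of firm~1's signal under $\tilde\mu$. Call a signal \emph{good} if $H_N\geq(1-\eps)g_l$ and $\tilde g\leq\eps g_l$. Where the first condition fails, $g_l\leq(g_l-H_N)^+/\eps$. Where the second fails, $g_l\leq\tilde g/\eps$. So under $\nu_l$ the signal is good with probability at least $1-2\eps$. By \eqref{e:dens}, a price $p$ that firm~1 uses after a good signal satisfies
\[
p(1+\eps)g_l\ \geq\ p(g_l+\tilde g)\ \geq\ cH_N\ \geq\ c(1-\eps)g_l .
\]
Hence $p\geq c/\kappa$ after good signals, almost surely under $\nu_l$.

Let $\alpha$ be the probability under $\nu_l$ that firm~2 is not invited. In that event, either firm~1 is invited and would sell at the price $\Delta/4$, or misallocation is at least $\Delta/4$. So $L\geq\alpha\Delta/4$, and $\alpha\leq\eps$ by the choice of $c$.

Suppose firm~2 quotes $c(1/\kappa-\eps)>0$ whenever it is invited. Its effective price at level $l$ is below $c/\kappa$, and hence below $\Delta/4$. So it sells at level $l$ whenever it is invited and firm~1's signal is good. Its equilibrium profit is therefore at least $c(1/\kappa-\eps)(1-3\eps)$. Adding \eqref{e:one} and dividing by $c$,
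\[
\rho(\kappa+2\eps)\ \geq\ 1+(1/\kappa-\eps)(1-3\eps).
\]
Letting $\eps\to0$ gives $\rho\geq2$.

\smallskip\noindent\underline{Step 3}: \emph{The markets for part (b).}
Now let $n\geq3$ and suppose all firms are always invited. Set $\eps=\frac15$, so that $\kappa=\frac32$. For each $\eta>0$, choose the $\nu_j$, $j\geq1$, so that in addition $0\leq t_2-t_3<\eta$. The objects $\mu_N$, $\lambda$, $g_j$, and $H_N$ now depend on $\eta$.

By \eqref{e:leak} and a diagonal argument, there is a sequence $\eta\to0$ along which $\int H_N\,d\lambda$ converges for every $N$. The limits are bounded and nondecreasing in $N$. Choose $N$ whose limit is strictly within $\frac18$ of their supremum, and choose an integer $M>24\rho$. For small $\eta$ in the sequence, $\int(H_{N+M}-H_N)\,d\lambda\leq\frac18$. Consider the market
\[
\mu_N+\tfrac1{12}(\mu_{N+M}-\mu_N)+\eta\nu_0 .
\]
Its mass is bounded as $\eta\to0$, and it has $L^*\leq\frac32+\eta\Delta$. Fix any equilibrium for each $\eta$. Below, $E$ denotes the integral over types and equilibrium play.

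\smallskip\noindent\underline{Step 4}: \emph{Firms 2 and 3 compete away their markups.}
Let $W_i=(t_i-u)^+$ for $i=2,3$. I show that $E[W_2]\to0$, using a uniform deviation of the kind introduced by \citet{BBM17}. Suppose firm $i$ replaces every quote above $z>0$ by $z$. It then sells at the price $z$ whenever $W_i>z$. When firm $i$ sells in equilibrium, its price is $W_i$. So optimality requires
\[
E\big[W_i\,1\{i\text{ sells},\,W_i>z\}\big]\ \geq\ z\,E\big[1\{W_i>z\}\big].
\]
Integrating over $z>\sigma$, for a fixed $\sigma>0$, gives
\[
E\big[W_i(W_i-\sigma)^+1\{i\text{ sells}\}\big]\ \geq\ \tfrac12E\big[(W_i+\sigma)(W_i-\sigma)^+\big].
\]
Add these inequalities for $i=2,3$. At most one firm sells, the $W_i$ are bounded by $\overline t$, and $E|W_2-W_3|\leq E|t_2-t_3|=O(\eta)$. Hence
\[
E\big[W_2(W_2-\sigma)^+\big]\ \geq\ E\big[(W_2+\sigma)(W_2-\sigma)^+\big]-O(\eta).
\]
So $E[(W_2-\sigma)^+]\to0$ for every $\sigma>0$, and therefore $E[W_2]\to0$.

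\smallskip\noindent\underline{Step 5}: \emph{Firm 1 rarely quotes a low price.}
Now call a signal \emph{good} if $H_{N+M}\leq2H_N$. At other signals, $H_{N+M}\leq2(H_{N+M}-H_N)$. So at each level $l\leq N+M$, the signal is good with probability at least $\frac34$.

Suppose firm~1 uses a price $p\leq a_{N+1}$ after a good signal. The density of its revenue from levels $1,\dots,N$ is at most $a_{N+1}H_N\sum_{j=1}^N a_j^{-1}\leq H_N/4$. By \eqref{e:geom}, the density of its revenue from types with $x\geq p/2$ in levels $N+1,\dots,N+M$ is at most $\frac1{12}\cdot2\kappa\cdot H_{N+M}\leq H_N/2$. By \eqref{e:dens}, at least $H_N/4$ must come from the component $\eta\nu_0$ or from types in these last levels with $x<p/2$. In a sale of the latter kind, $W_2=p-x>p/2$. Therefore
\[
\frac14\int_{\rm good}H_N(s)\Pr(p_1\leq a_{N+1}\mid s)\,d\lambda(s)\ \leq\ \eta\overline t+2E[W_2]\ \longrightarrow\ 0 .
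\]
For $N<l\leq N+M$, we have $g_l\leq2H_N$ at good signals. So a type of level $l$ faces $p_1>a_{N+1}\geq a_l$ with probability at least $\frac34-o(1)$, and she then loses at least $a_l$ whatever she does. Level $l$ has mass $1/(12a_l)$, so $L\geq M/16-o(1)$. Since $M/16>\frac32\rho$, this exceeds $\rho L^*$ for small $\eta$. The equilibria were arbitrary, so the rule cannot attain $\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rich}]
Let $\beta_i$ and $r_i$ be given by \eqref{e:beta} for firm $i$. If several firms tie for the highest value, designate as the favorite one with the smallest $r_i$. The consumer follows the rule and breaks ties between offers toward the favorite. On-path prices are canonical, and they are optimal by Proposition~\ref{p:upper}.

After an off-path message $M$, firm $k$ considers two kinds of scenario.
\begin{enumerate}
\item[(i)] The type is some $t\in M\cap T_i$ with $i\neq k$. The consumer has sent $T_i$ to firm $i$ and invited no third firm. By Step~1 in the proof of Proposition~\ref{p:upper}, a best reply is the price $\beta_i(t_i-t_k)-(t_i-t_k)$.
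\item[(ii)] The type $t$ maximizes $x_k$ on $M$, this maximum is positive, and the consumer has followed the rule toward the other firms. A best reply is the price $\beta_k(x_k(t))$, which matches the runner-up.
\end{enumerate}
At least one scenario is available, since a type with $x_k\leq0$ lies in some $T_i$ with $i\neq k$. By compactness and continuity, some scenario gives the highest of these prices. Firm $k$ believes that scenario and quotes that price.

Consider a type with a unique favorite $i$ and gap $x>0$. By (i) and the on-path prices, any message to a firm $k\neq i$ yields an effective price of at least $\beta_i(t_i-t_k)\geq\beta_i(x)$. By (ii), any message to firm $i$ other than $T_i$ yields a price of at least $\beta_i(x)$. So her expected loss is at least $E[\min\{A,\beta_i(x)\}]$ under any choice of messages, and the rule attains this value.

If several firms tie for the highest value, the rule gives her a loss equal to the smallest $r_i$ among them. Every on-path message available to her yields at least this effective price. So does every off-path message to any firm $k$, by (i) applied to a tied firm $i\neq k$.
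\end{proof}

The last proof uses the following facts. I rely on the theorem of \citet{Pre} that integrating some variables out of a log-concave function leaves a log-concave function.

\begin{lemma}\label{l:lc}
Suppose $f$ is symmetric and log-concave, and let $\varphi=-Q'$ and $h=\varphi/Q$.
\begin{enumerate}
\item[\textup{(i)}] On $[0,\Delta)$, the density $\varphi$ is positive, continuous, log-concave, and nonincreasing, and $h$ is strictly increasing.
\item[\textup{(ii)}] $\beta(x)\leq x+r$ for all $x\geq0$.
\item[\textup{(iii)}] For $d\geq0$, the probability that a given firm is neither the favorite nor the runner-up, and has a value within $d$ of the runner-up's, is at most $(e^{d/r}-1)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $f$ by zero outside $T$.

(i) By symmetry,
\[
\varphi(x)=(n-1)\int f\big(m+\tfrac x2,\,m-\tfrac x2,\,w\big)\,1\{w_j\leq m-\tfrac x2\text{ for all }j\}\,dm\,dw ,
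\]
where $w\in\mathbb R^{n-2}$. This is positive and continuous, and it is log-concave by Pr\'ekopa's theorem. The first factor of the integrand is even and log-concave in $x$, so both factors are nonincreasing for $x\geq0$. Finally, $1/h(x)=\int_0^{\Delta-x}\varphi(x+y)/\varphi(x)\,dy$ is strictly decreasing.

(ii) On $[0,\pb]$, the derivative $\beta'=\beta h$ is increasing. At $\pb$ it equals $\pb h(\pb)$, which is $1$ by the first-order condition. So $\beta'\leq1$ everywhere.

(iii) Assume $n\geq3$, as otherwise there is nothing to prove. Let
\[
\psi(d)=\mu\big(t\in T_1:\ t_2+d\geq t_j\text{ for all }j\geq3\big).
\]
Then $\psi(0)=\frac1{n(n-1)}$, and the probability in question is $(n-1)(\psi(d)-\psi(0))$. By Pr\'ekopa's theorem $\psi$ is log-concave, so it suffices to show that its right derivative satisfies $\psi'(0)/\psi(0)\leq1/r$. By symmetry and the continuity of $f$ on $T$,
\[
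\psi'(0)=(n-2)\int f(a+y,\,a,\,a,\,z),\qquad
\varphi(0)=\frac{(n-1)(n-2)}2\int f\big(a+\tfrac y2,\,a+\tfrac y2,\,a,\,z\big),
\]
where both integrals run over $a\in[\underline t,\overline t]$, $y\geq0$, and $z\in[\underline t,a]^{n-3}$. The argument of the second integrand is the midpoint of $(a+y,a,a,z)$ and $(a,a+y,a,z)$. By symmetry and log-concavity, the second integrand is at least the first. Since $Q(0)=1/n$, it follows that $\psi'(0)/\psi(0)\leq2h(0)$. By (i),
\[
r=\max_p\frac{pQ(p)}{Q(0)}\leq\max_p pe^{-h(0)p}=\frac1{e\,h(0)} ,
\]
so $2h(0)<1/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:simple}]
Rank firms with equal values by index, and let $y_k=\max_jt_j-t_k$. A firm that receives $T$ draws its price from \eqref{e:G}. A firm $k$ that receives $\{t\}$ believes that the others received their equilibrium messages, and quotes $(\beta(x)-y_k)^+$. Among tied offers, the consumer puts the favorite first and the runner-up last.

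By Lemma~\ref{l:lc}(ii), an uninformed firm other than the favorite offers an effective price of at least $x+r\geq\beta(x)$. Since $A$ has no atom at $r$, its offer is almost surely strictly worse than the runner-up's. So trade occurs as in the canonical equilibrium.

\smallskip\noindent\underline{Step 1}: \emph{The consumer.}
Every offer she can obtain, other than the favorite's anonymous price $A$, has an effective price of at least $\beta(x)$. So she cannot improve on $E[\min\{A,\beta(x)\}]$.

\smallskip\noindent\underline{Step 2}: \emph{Informed firms.}
The runner-up earns its canonical profit at $\beta(x)$, and the additional competitors can only lower its profit at other prices. An informed favorite faces the best rival offer $\beta(x)$ and optimally matches it. Any other informed firm $k$ sells nothing at effective prices above $\beta(x)$, so a quote of $0$ is optimal if $y_k\geq\beta(x)$. If $y_k<\beta(x)$, then $\beta(x)<\pb$, and the firm earns $(b-y_k)\G(b)$ at each $b\in[y_k,\beta(x)]$. By \eqref{e:peak} this is increasing, because $\beta(x)\leq\beta(y_k)$. So $b=\beta(x)$ is optimal.

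\smallskip\noindent\underline{Step 3}: \emph{Uninformed firms.}
At a price $p\geq r$, an uninformed firm almost surely sells only to types whose favorite it is, and it earns what the favorite would earn at $p$ in the canonical equilibrium. At a price $p=r-d<r$, it may also sell to types who rank it third or lower. This requires $y_k+p\leq\beta(x)\leq x+r$, and hence $y_k-x\leq d$. By Lemma~\ref{l:lc}(iii), its profit is at most
\[
(r-d)\,e^{d/r}/n\ \leq\ r/n=\pi .
\]
The strategies therefore form an equilibrium.

\smallskip\noindent\underline{Step 4}: \emph{Part (a).}
Sales by the favorite contribute $n\pi=L^*$ to the loss. Sales by the runner-up contribute $n\int_0^{\pb}\beta(x)\G(\beta(x))\varphi(x)\,dx$. Since $\beta\varphi=\pi h$,
\[
L=(1+J)L^*,\qquad J=\int_0^{\pb}\G(\beta(x))\,h(x)\,dx .
\]
Let $U(x)=(\beta(x)-x)\G(\beta(x))$ be the runner-up's profit. Then $U(0)=r$ and $U(\pb)=0$, and \eqref{e:G} gives $U'(x)=-\G(\beta(x))$ on $(0,\pb)$. Chebyshev's integral inequality states that the average of the product of a decreasing and an increasing function is at most the product of their averages. With $q=Q(\pb)/Q(0)=r/\pb$, it gives
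\[
J\ \leq\ \frac r{\pb}\int_0^{\pb}h(x)\,dx=q\ln\frac1q\ \leq\ \frac1e .
\]
Because $Q$ is convex, it lies above its tangent $Q(\pb)(2-p/\pb)$ at $\pb$. Hence $L^{\rm simple}=n\int_0^{\pb}Q(p)\,dp\geq\frac32L^*$.

\smallskip\noindent\underline{Step 5}: \emph{Part (b).}
Rescale prices and mass so that $\pb=Q(\pb)=1$. Then $\pi=\varphi(1)=1$. Put $a=Q(\frac12)$ and $v=Q(0)/a\geq1$. Since $\varphi$ is nonincreasing, $a\geq\frac32$.

Let $R_s=p_s(Q(p_s)-Q(p_{s-1}))$ be the revenue from ALV's $s$th segment, so that $R_1=1$. The first-order condition gives $R_s=p_s^2\varphi(p_s)$. Considering the price $p_s/2$ shows that $R_{s+1}\geq p_s^2\varphi(p_s)/4=R_s/4$, and also that $R_2\geq(a-1)/2$. Hence
\[
L^{\rm rich}/L^*\ \geq\ 1+\tfrac43R_2\ \geq\ 1+\tfrac23(a-1).
\]
It remains to prove that $J<\frac23(a-1)$. If $a\geq1.56$, this follows from $J\leq1/e$. So let $1.5\leq a\leq1.56$.

Chebyshev's inequality on each half of $[0,1]$ gives
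\[
J\leq2\big(r-U(\tfrac12)\big)\ln v+2U(\tfrac12)\ln a .
\]
Here $\ln v\leq\ln a$ because $h$ is increasing. By \eqref{e:G}, $\G(p)\leq r/p$ on $[r,1]$. Since $\beta(\frac12)=1/a$, this gives $U(\frac12)\leq r(1-a/2)$. Substituting this bound and $r=1/(av)$,
\[
J\ \leq\ \frac{\ln v+(2/a-1)\ln a}{v}\ \leq\ \gamma(v)\equiv\frac{\ln v+0.136}{v}.
\]
The last inequality holds because $(2/a-1)\ln a$ is decreasing for $a\geq\frac32$ and $\frac13\ln\frac32<0.136$.

To bound $v$, note that log-concavity gives, for $x\in[\frac12,1]$,
\[
\varphi(x-\tfrac12)\leq\varphi(\tfrac12)\varphi(x)\qquad\text{and}\qquad\varphi(x)\geq\varphi(\tfrac12)^{2(1-x)} .
\]
Integrating the first inequality yields $Q(0)-a\leq\varphi(\frac12)(a-1)$. Integrating the second and applying Jensen's inequality yields $a-1\geq\frac12\varphi(\frac12)^{1/2}$. Therefore
\[
v\ \leq\ 1+\frac{4(a-1)^3}{a}\ \leq\ \frac43+2\Big(a-\frac32\Big).
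\]
The second inequality holds at $a=1.5$ and $a=1.56$, and hence between them, because the middle expression is convex.

On $[1,1.46]$, the function $\gamma$ is increasing and concave, with $\gamma(\frac43)<0.32$ and $\gamma'(\frac43)<\frac13$. It follows that
\[
J<0.32+\tfrac23\big(a-\tfrac32\big)<\tfrac23(a-1).
\]

\smallskip\noindent\underline{Step 6}: \emph{Part (c).}
In the benchmark, every type buys from her favorite at the symmetric price $p^*$, and the first-order condition gives $p^*=Q(0)/\varphi(0)=1/h(0)$. Here no type loses more than $\pb=1/h(\pb)$, which is less than $p^*$ by Lemma~\ref{l:lc}(i). This last comparison is the one ALV use in their Propositions~8 and~11.
\end{proof}

\end{document}
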